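# Communication Complexity of Primal Feasible Resource Allocation with Smooth Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—A supplier allocates one resource by broadcasting a common price over a lossless channel and measuring total consumption exactly. Magnússon, Enyioha, Li, Fischione and Tarokh showed that the best allocation error after $b$ bits is $\Theta(2^{-b})$, but that it lies between $b^{-1-o(1)}$ and $O(b^{-1/2})$ if the resource may never be overused. We study, for deterministic schemes, how this loss depends on known bounds on the derivatives of the demand curves. With $k$ bounded derivatives, we find the optimal error, which has order $b^{-k}$, and its exact leading constant. The case $k=1$ closes the gap above. With log-convex bounds on all derivatives, we give general upper and lower bounds. They yield the error $\exp(-\Theta(b^{1/s}))$ for Gevrey order $s\ge1$, and show that exponential convergence is possible exactly for analytic classes. If the radius of analyticity is at least four times the price range, then feasibility costs only an additive constant number of bits. This fails for small radii. Finally, for log-convex bounds, the optimal price can be approximated uniformly under every positive initial capacity margin if and only if the class is quasi-analytic.**

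## I. INTRODUCTION

Power grids and data networks often share a resource by announcing a price and letting the users respond [3], [4]. If the announcements travel over a slow channel, then the time needed to reach a good allocation is governed by the number of bits sent. The users also consume while the price is being adjusted, so a single price that is too low can overload the system.

Communication complexity was introduced by Yao [5] and applied to convex optimization by Tsitsiklis and Luo [6]. Building on [2], Magnússon *et al.* [1] studied it for a supplier with one resource. Without restrictions, bisection is optimal and has error $\Theta(2^{-b})$ after $b$ bits. For *primal feasible* (PF) schemes, which never overuse the resource, they showed that the optimal allocation error is $O(b^{-1/2})$ and is not $O(b^{-a})$ for any $a>1$. They also showed that the worst-case price error does not tend to zero.

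Their lower bound compares a polynomial demand curve with curves that have a kink at the lowest price tried so far. This suggests two questions. What is the true rate in their class? And how much of the exponential loss remains when kinks are excluded?

Later work on safe pricing treats several constraints and real-valued prices. The method of [7] has regret $O(\sqrt T)$ over $T$ iterations. The method of [8] has regret $O(\log T)$. It uses individual prices and smooth utilities of bounded curvature, which excludes the nearly flat demand curves that are hardest here. Regularity and monotonicity are also used to certify new points in safe Bayesian optimization [9], [10]. These works do not count bits. To our knowledge, the bounds of [1] are the best published for its model, and the effect of higher regularity has not been determined.

### A. Contributions of This Work

Suppose that there are $N$ users with $\mu$-strongly concave utilities, that prices lie in $[0,P]$, and that the $j$-th derivative of every demand curve is known to be bounded by $A_j$. We obtain the following optimal errors of deterministic PF schemes.

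| Known regularity | Allocation error after $b$ bits |
|---|---|
| Lipschitz only (the class of [1]) | $(1+o(1))\,NP/(\mu b)$ |
| $k$ derivatives | $(1+o(1))\,NA_kP^k/(k!\,b^k)$ |
| Gevrey order $s\ge1$ | $\exp(-\Theta(b^{1/s}))$ |
| $A_j=O(j!/(4P)^j)$ | $\Theta(2^{-b})$ |

For log-convex $(A_j)$, we also show that analyticity is the exact condition for exponential convergence. Given an initial capacity margin, quasi-analyticity is the exact condition for finding the price.

The main difficulty is the lower bound for infinitely smooth classes. An analytic curve cannot be changed below the lowest price tried while staying fixed above it. We therefore construct a perturbation that vanishes at all prices tried, keeps the demand monotone, obeys all derivative bounds, and causes an overload at the next price (Lemma 5).

### B. Notation and Definitions

We write $\|\cdot\|$ for the 2-norm. The inequality $|f^{(j)}|\le a$ means that $f^{(j-1)}$ exists and is $a$-Lipschitz. Asymptotic notation refers to $b\to\infty$ with the problem class fixed, and is uniform over the problems in the class.

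## II. PROBLEM FORMULATION AND RELATED BACKGROUND

### A. Resource Allocation and Dual Decomposition

Consider the problem

$$\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to }\sum_{i=1}^N x_i\le C,\quad x_i\in[m_i,M_i].\tag{1}$$

As in [1], each $U_i$ is differentiable and $\mu$-strongly concave, $U_i'(m_i)\le P$, and $\sum_i m_i\le C\le\sum_iM_i$.

The *demand* $x_i(p)$ maximizes $U_i(x)-px$ over $[m_i,M_i]$. It is nonincreasing and $(1/\mu)$-Lipschitz, and $x_i(P)=m_i$. The derivative of the dual function $D$ is the *slack*

$$g(p)=D'(p)=C-\sum_{i=1}^N x_i(p).$$

The slack is nondecreasing and $L$-Lipschitz, where $L=N/\mu$. A price $p$ is *feasible* if $g(p)\ge0$. The smallest feasible price $p^\circ\in[0,P]$ is dual optimal, and the solution of (1) is $\mathbf x^\star=\mathbf x(p^\circ)$.

**Definition 1.** *Let $A=(A_j)_{j\ge1}$, where $A_j\in(0,\infty]$ and $A_1=1/\mu$. The class $\mathcal R_A$ consists of the problems above for which $|x_i^{(j)}|\le A_j$ on $[0,P]$, for all $i$ and all $j$ with $A_j<\infty$. The sequence $A$ has* order $k$ *if $A_k<\infty$ and $A_j=\infty$ for all $j>k$. It is* log-convex *if all its terms are finite and $A_{j+1}/A_j$ is nondecreasing.*

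The class of order $1$ is the class $\mathcal R_{\mu,N,P}$ of [1]. We specify problems by their capacities and demand curves. Lemma 7 in Appendix A supplies the utilities.

**Lemma 1.** *For every feasible $p\in[0,P]$,*

$$\|\mathbf x(p)-\mathbf x^\star\|\le g(p)-g(p^\circ)\le g(p),\qquad D(p)-D^\star\le p\,g(p).$$

*In particular, both errors vanish at $p=0$ if this price is feasible.*

*Proof:* The numbers $x_i(p^\circ)-x_i(p)$ are nonnegative and sum to $g(p)-g(p^\circ)$. Also, $D(p)-D^\star=\int_{p^\circ}^pg$. ∎

### B. Communication Model and Algorithms

**Definition 2.** *A* quantization scheme *starts at a price $p(0)\in[0,P]$. At iteration $t$, the users consume $\mathbf x(p(t))$ and the supplier measures $g(p(t))$. Based on its measurements so far, the supplier broadcasts one of $2^{r(t)}\ge2$ symbols, at a cost of $r(t)$ bits. The users compute a common price $p(t+1)\in[0,P]$ from the symbols received so far. All rules are deterministic. The scheme is* PF *for a class of problems if all its prices are feasible on every problem in the class.*

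The meaning of a symbol may depend on earlier symbols, as in the one-bit PF scheme of [1, Lemma 4]. Our PF lower bounds use the following principle, which also underlies [1, Lemma 3].

**Lemma 2.** *Let a scheme be PF for two problems $R$ and $R'$, and let $p(0),p(1),\dots$ be its prices on $R$. If the two slacks agree at $p(0),\dots,p(t-1)$, then $p(t)$ is feasible for $R'$.*

*Proof:* The first $t$ symbols are the same on both problems, so the scheme also posts $p(t)$ on $R'$. ∎

### C. Communication Complexity

Let $p_b$ be the price after the last symbol that fits in a budget of $b$ bits. Then $p_b=p(t)$ for some $t\le b$. Following [1], define the $b$-complexities

$$\mathcal B^{\rm Prim}_A(b)=\inf\sup_{R\in\mathcal R_A}\|\mathbf x(p_b)-\mathbf x^\star\|,\qquad \mathcal B^{\rm DualObj}_A(b)=\inf\sup_{R\in\mathcal R_A}\big(D(p_b)-D^\star\big).$$

The infima are over schemes that are PF for $\mathcal R_A$, so a scheme may depend on $N$, $P$, $A$ and $b$.

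For $\delta>0$, define $\mathcal B^{\rm Dual}_{A,\delta}(b)$ in the same way, with two changes. The error is the distance from $p_b$ to the set of optimal prices, and the class is restricted to problems with initial margin $g(P)\ge\delta$.

Every $\mathcal R_A$ contains the problems with $x_i(p)=(P-p)/\mu$ from [1, Example 1], in which $p^\circ$ can be any point of $[0,P]$. Since $p_b$ takes at most $2^b$ values, the counting bound of [1] remains valid, with or without feasibility:

$$\mathcal B^{\rm Prim}_A(b)\ge \frac{P\sqrt N}{\mu\,2^{b+1}}.\tag{2}$$

## III. COMMUNICATION COMPLEXITY WITH FINITELY MANY DERIVATIVES

### A. Exact Asymptotic Complexity

**Theorem 1.** *Let $A$ have order $k$, and set $\Lambda=NA_k/k!$. Then*

$$\mathcal B^{\rm Prim}_A(b)=(1+o(1))\frac{\Lambda P^k}{b^k},\qquad \mathcal B^{\rm DualObj}_A(b)=(1+o(1))\frac{k^k}{(k+1)^{k+1}}\frac{\Lambda P^{k+1}}{b^k}.$$

*A single scheme, which sends one bit per iteration and does not depend on $b$, attains both expressions.*

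*Proof:* For the lower bounds, let $\theta\to1$ in Lemma 3, with $\xi\to1$ and $\xi=k/(k+1)$, respectively. The upper bounds follow from Lemmas 1 and 4, because the maximum of $p(P-p)^k$ on $[0,P]$ is $k^kP^{k+1}/(k+1)^{k+1}$. ∎

For the class of [1], the two complexities are thus asymptotic to $NP/(\mu b)$ and $LP^2/(4b)$. The second constant agrees with the exact worst case of unquantized gradient descent with step size $1/L$ [11].

### B. Lower Bounds

**Lemma 3 (Lower Bound).** *Let $A$ have order $k$ and fix $\theta,\xi\in(0,1)$. Set $h=\xi P/(b+1)$, $\epsilon=\theta\Lambda h^k$ and $\beta=N^{1/k}h$. For all large $b$, there is a problem in $\mathcal R_A$ on which every PF scheme satisfies, for all $t\le b$,*

$$\|\mathbf x(p(t))-\mathbf x^\star\|=\epsilon,\qquad D(p(t))-D^\star\ge\epsilon\big((1-\xi)P-\beta\big).$$

*Proof:* Take $F$ and $u_1$ from Lemma 8-a), and let $b$ be so large that $\beta<\min\{u_1,(1-\xi)P\}$. Then $F(\beta)=NF(h)=\epsilon$.

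Let $R$ have capacity $\epsilon$, demand $F(\beta-p)$ for user 1, and zero demand for the other users. Its solution is $(\epsilon,0,\dots,0)$. On $[\beta,P]$, all demands vanish and the slack is $\epsilon$. It therefore suffices to prove that $p(t)\ge P-(t+1)h$ for $t\le b$.

Suppose that this holds before time $t$, and set $\alpha=P-th$. Let $R'$ have capacity $\epsilon$ and demand $F(\alpha-p)$ for every user. Since $\alpha>h$, we have $R'\in\mathcal R_A$. Both slacks equal $\epsilon$ on $[\alpha,P]$, which contains all earlier prices. The slack of $R'$ is negative below $\alpha-h$, so Lemma 2 gives $p(t)\ge\alpha-h$. ∎

### C. Upper Bounds

If the slack has changed little over recent prices, then its low-order derivatives are small. More precisely, suppose that $r>0$, $p+r\le P$ and $g(p+r)-g(p)\le\omega$. Then for $0\le h\le p$,

$$g(p)-g(p-h)\le\Psi(h,r,\omega):=\Lambda h^k+c_k(\omega+\Lambda r^k)\sum_{j=1}^{k-1}(h/r)^j,\tag{3}$$

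where $c_k$ depends only on $k$. Indeed, the polynomial $\sum_{j=1}^{k-1}g^{(j)}(p)u^j/j!$ differs from $g(p+u)-g(p)$ by at most $\Lambda|u|^k$. Since $g$ is monotone, the polynomial is bounded by $\omega+\Lambda r^k$ on $[0,r]$. By equivalence of norms on polynomials of degree less than $k$, its $j$-th coefficient has modulus at most $c_k(\omega+\Lambda r^k)r^{-j}$. Setting $u=-h$ gives (3).

The scheme combines shrinking thresholds, as in [1, Lemma 4], with step doubling, as in slow start [12]. It runs through levels $l=0,1,\dots$, where

$$G_l=LP(l+1)^{-2k},\qquad\omega_l=G_l-G_{l+1}.$$

For $r\ge0$, let $s_l(r)$ be the supremum of all $h\ge0$ such that either $Lh\le G_{l+1}$, or $\Psi(h,r',\omega_l)\le G_{l+1}$ for some $r'\in(0,r]$.

Start at $p=P$ and level $0$. Let $r$ denote the distance that the price has fallen during the current level.

- If $g(p)\ge G_{l+1}$, the supplier sends $1$, and the price becomes $\max\{p-s_l(r),0\}$.
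- Otherwise it sends $0$, the price stays, and level $l+1$ begins.

**Lemma 4 (Upper Bound).** *For $A$ of order $k$, this scheme is PF for $\mathcal R_A$. Either $p(b)=0$, or*

$$g(p(b))\le\frac{\Lambda(P-p(b))^k+o(1)}{b^k}.$$

*Proof:* If $g(P)>LP$, then all prices are feasible. Otherwise every level $l$ starts with slack at most $G_l$. When $1$ is sent, the slack is at least $G_{l+1}$, so it has fallen by at most $\omega_l$ during the level. The next price is then feasible by the Lipschitz bound or by (3), together with the continuity of $g$.

Fix $\eta\in(0,1)$. Set $h_l=(G_{l+1}/\Lambda)^{1/k}$ and $\delta_l=\omega_l/G_{l+1}$, and note that $\delta_l\to0$. For $\nu\in(0,1)$ and $0<r\le\nu h_l$,

$$\Psi(r,r,\omega_l)\le\big[\nu^k+kc_k(\delta_l+\nu^k)\big]G_{l+1},$$

$$\Psi((1-\eta)h_l,\nu h_l,\omega_l)\le\big[(1-\eta)^k+kc_k(\delta_l\nu^{1-k}+\nu)\big]G_{l+1}.$$

Choose $\nu$ small and then $l_0\ge1$ large, so that both brackets are at most $1$ and $\delta_l\le\eta$ for all $l\ge l_0$. At these levels, $s_l(r)\ge r$ when $r\le\nu h_l$, and $s_l(r)\ge(1-\eta)h_l$ when $r\ge\nu h_l$.

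Assume that $p(b)>0$. Every step at level $l$ has length at least $P(l+2)^{-2k}$. Hence the levels below $l_0$ take $O(1)$ iterations in total. At a level $l\ge l_0$, each step after the first at least doubles $r$ until it reaches $\nu h_l$. Thus all but $O(\log(l+2))$ iterations of that level lower the price by at least $(1-\eta)h_l$.

Let $l$ be the level after $b$ iterations. For large $b$ we have $l\ge l_0$ and $g(p(b))<G_l$. If $l\ge b^{2/3}$, then $G_l=o(b^{-k})$ and we are done. Otherwise, since $(h_l)$ is decreasing,

$$\big(b-O(b^{2/3}\log b)\big)(1-\eta)h_l\le P-p(b).$$

Now use $G_l\le(1+\eta)\Lambda h_l^k$ and the fact that $\eta$ is arbitrary. ∎

## IV. COMMUNICATION COMPLEXITY WITH INFINITELY MANY DERIVATIVES

### A. General Communication Complexity

The complexity is controlled by the nonincreasing function

$$\Phi(x)=\inf_{j\ge1}A_j(P/x)^j.$$

Up to normalization, $1/\Phi$ is Ostrowski's function from the theory of quasi-analytic classes.

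**Theorem 2.** *Let $A$ be log-convex. There are an absolute constant $c$ and a constant $K=K(A,N,P)$ such that, for all large $b$,*

$$e^{-c\ln^3b}\,\Phi(700b)\le\mathcal B_A^{\rm Prim}(b)\le K\big(\Phi(b/7)+2^{-b/3}\big).$$

*The lower bound holds after $b$ iterations even if the messages are not quantized.*

*Proof:* See Sections IV-B and IV-C. ∎

**Corollary 1.** *Let $A$ be log-convex.*

*a) If $A_j=A_1\rho^{1-j}(j!)^s$, where $s\ge1$ and $\rho>0$, then $\mathcal B^{\rm Prim}_A(b)=\exp(-\Theta(b^{1/s}))$. Thus accuracy $\epsilon$ takes a budget of $\Theta(\log^s(1/\epsilon))$ bits.*

*b) The complexity $\mathcal B^{\rm Prim}_A(b)$ is $e^{-\Omega(b)}$ if and only if the class is analytic, meaning that $\sup_j(A_j/j!)^{1/j}<\infty$.*

*Proof:* See Appendix B-B. ∎

Among analytic classes, the radius determines whether PF schemes can match the order of the unrestricted bound (2).

**Theorem 3.** *a) If $A_j\le Kj!/(4P)^j$ for some $K$ and all $j$, then $\mathcal B^{\rm Prim}_A(b)=\Theta(2^{-b})$.*

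*b) If $A_j=A_1\rho^{1-j}j!$, where $0<\rho\le P/1100$, then $2^b\mathcal B^{\rm Prim}_A(b)$ grows exponentially.*

*Proof:* See Appendix B-C. ∎

The price error has a different threshold.

**Theorem 4.** *Let $A$ be log-convex.*

*a) Suppose that $\sum_jA_j/A_{j+1}=\infty$, that is, the class is quasi-analytic. Then for every $\delta>0$ there is $a>0$ such that*

$$\mathcal B^{\rm Dual}_{A,\delta}(b)=O\big((\Phi(b/7)+2^{-b/3})^a\big).$$

*In particular, this complexity tends to zero.*

*b) If the sum is finite, then there is $\delta>0$ such that $\mathcal B^{\rm Dual}_{A,\delta}(b)\ge P/2$ for all $b$.*

*Proof:* See Appendix B-D. ∎

### B. Lower Bounds

The following lemma replaces the kink used in [1]. The given points may be arbitrarily clustered.

**Lemma 5.** *There are absolute constants $c_0,n_0>0$ with the following property. For $n\ge n_0$ and any $p_1,\dots,p_n\in[0,1]$, there are $y\in[1/2,1]$ and $f\in C^\infty[0,1]$ such that*

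*i) $f(y)\ge1/2$;*

*ii) $f(p_i)=0$ whenever $p_i\ge y$;*

*iii) $f'\le1/10$ on $[0,1]$;*

*iv) $|f^{(j)}|\le e^{c_0\ln^3n}(680n)^j$ on $[0,1]$ for all $j\ge1$.*

*Proof:* See Appendix B-A. ∎

*Proof of the lower bound in Theorem 2:* Set $n=b+2$ and $\epsilon=\frac12e^{-c_0\ln^3n}\Phi(680n)$. Since $680n\le700b$ for large $b$, we may assume that $\epsilon>0$. Let $R\in\mathcal R_A$ have

$$x_i(p)=\frac\epsilon4\Big(1-\frac pP\Big),\qquad C=\frac{N\epsilon}4.$$

Its optimal price is $0$. Run any PF scheme on $R$, and apply Lemma 5 to the points $1,p(0)/P,\dots,p(b)/P$.

Let $R'$ have the same capacity and the demands $x_i(p)+\epsilon f(p/P)$. These vanish at $P$ by ii), are strictly decreasing by iii), and satisfy the bounds $A_j$ by iv) and the choice of $\epsilon$. By i), the slack of $R'$ at $yP$ is $N\epsilon(y/4-f(y))<0$. Hence $R'\in\mathcal R_A$, and all prices below $yP$ are infeasible for it.

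Suppose that $p(t)<yP$ for some $t\le b$, and take the first such $t$. By ii), the two slacks agree at all earlier prices, which contradicts Lemma 2. Thus $p(t)\ge P/2$ for all $t\le b$, and the error on $R$ is at least $\sqrt N\epsilon/8$. ∎

### C. Upper Bounds

**Lemma 6.** *Let $A$ be log-convex and $1\le j\le n$. Set $h=P/n$ and $\epsilon=NA_jh^j$. There is a PF scheme that, within $3n$ bits, stops at a price $p$ with $p=0$ or $g(p)\le2\epsilon+LP2^{-n}$.*

*Proof:* Set $\gamma=\min\{h,\epsilon/L\}$. Let $q_t=P-t\gamma$ for $t\le j-1$, and $q_{t+1}=\max\{q_t-h,0\}$ afterwards. The price follows this sequence, with one bit authorizing each step, and stops if it reaches $0$.

For $t<j-1$, the supplier authorizes the step if $g(q_t)\ge\epsilon$, which makes the step safe. Otherwise the scheme stops.

For $t\ge j-1$, let $\hat g$ interpolate $g$ at the last $j$ prices. Their distances from any point of $[q_{t+1},q_t]$ are at most $h,2h,\dots,jh$. By Lemma 9-a), $|g-\hat g|\le\epsilon$ on this interval. The supplier authorizes the step if $\hat g(q_{t+1})\ge\epsilon$.

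At the first such refusal, the scheme bisects $[q_{t+1},q_t]$ for $n$ iterations, always posting the right endpoint. A midpoint replaces the right endpoint if $\hat g\ge\epsilon$ there, and replaces the left endpoint otherwise. The right endpoint stays feasible, and the left endpoint has slack below $2\epsilon$. The Lipschitz bound now gives the claim. At most $(j-1)+n+n$ bits are used. ∎

*Proof of the upper bound in Theorem 2:* Take $n=\lfloor b/3\rfloor$, and let $j\le n$ minimize $a_j=A_j(2P/n)^j$. If $j<n$, log-convexity shows that $a_j=\Phi(n/2)$. If $j=n$, then $A_nh^n=2^{-n}a_n\le2^{-n}a_1$. So for large $b$, Lemma 6 gives a price $p$ with

$$p=0\quad\text{or}\quad g(p)\le K\big(\Phi(b/7)+2^{-b/3}\big).\tag{4}$$

Lemma 1 completes the proof. ∎

## V. EXAMPLES

### A. Polynomial Demand

The hard problem in [1, Lemma 3] has the demands $\frac{P}{d\mu}(1-(p/P)^d)$, where $d\ge4$. On this problem, every scheme that is PF for the whole Lipschitz class has error $\Omega(b^{-d/(d-1)})$. For fixed $d$, the same problem lies in a class covered by Theorem 3-a), where the error is $O(2^{-b})$. The slow convergence comes from the other problems against which the scheme must guard.

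### B. Saturating Users

A user who reaches a limit $m_i$ or $M_i$ at a price inside $(0,P)$ typically has a kink in its demand, even if its utility is smooth. Such problems are covered by Theorem 1 with $k=1$. The faster rates use smoothness of the demand on the whole price range. Their proofs, however, need the higher derivative bounds only for the total demand, in the form $|g^{(j)}|\le NA_j$.

## VI. CONCLUSIONS

For one resource and deterministic schemes with exact measurements, the cost of primal feasibility is governed by the known regularity of demand. Any finite number of derivatives leaves an exponential gap to unrestricted schemes, and analyticity with a large radius reduces the gap to a constant number of bits. We have not determined the critical radius in Theorem 3 or the constants in the exponent of Corollary 1-a). Noisy measurements are another natural next case.

## APPENDIX A: IMPORTANT LEMMAS

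**Lemma 7.** *Let $x:[0,P]\to\mathbb R_+$ be $(1/\mu)$-Lipschitz, strictly decreasing on a nondegenerate interval $[\beta,\alpha]\subseteq[0,P]$, and constant on each side of it. Then $x$ is the demand of an admissible user with $m=x(P)$ and $M=x(0)$. The zero function is also an admissible demand.*

*Proof:* On $[m,M]$, let $U'$ be the inverse of $x|_{[\beta,\alpha]}$, and extend it continuously with slope $-\mu$. Then $U$ is $\mu$-strongly concave, $U'(m)=\alpha\le P$, and the demand is $x$. For zero demand, take $U(x)=-\mu x^2/2$ on $[0,1]$. ∎

**Lemma 8.** *In each case below, there are $u_0>0$ and a function $F$ that vanishes on $(-\infty,0]$, is strictly increasing on $[0,u_0]$, and is constant afterwards, with the stated properties.*

*a) If $A$ has order $k$ and $\theta\in(0,1)$, then $|F^{(j)}|\le A_j$ for $1\le j\le k$, and $F(u)=\theta A_ku^k/k!$ on some interval $[0,u_1]$ with $u_1>0$.*

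*b) If $A$ is log-convex and $\sum_jA_j/A_{j+1}<\infty$, then $u_0\le P/4$ and $|F^{(j)}|\le A_j/3$ for all $j\ge1$.*

*Proof:* a) Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and is positive exactly on $(-\infty,0)$. For $u>0$ and $\lambda\in(0,1]$, set

$$F'(u)=\frac{\theta A_ku^{k-1}}{(k-1)!}\,\chi\big(\lambda\ln(u/u_0)\big).$$

For $i\ge1$, the $i$-th derivative of the last factor is $O(\lambda u^{-i})$, uniformly in $u_0$. Hence $|F^{(j)}|\le\theta A_k(1+O(\lambda))u_0^{k-j}$ for $1\le j\le k$. Choose $\lambda$ small, and then $u_0$ small.

b) Set $a_0=\tau$ and $a_j=\min\{\tau,2A_j/A_{j+1}\}$, with $\tau>0$ so small that $u_0=\sum_ja_j\le P/4$. Let $\psi$ be the density in Lemma 9-e). Since $a_j=2A_j/A_{j+1}$ for all but finitely many $j$, we have $|\psi^{(j)}|\le KA_{j+1}$ for some $K$ and all $j\ge0$. Take $F(u)$ to be a small positive multiple of $\int_0^u\psi$. ∎

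**Lemma 9 (Classical Facts).**

*a) If a polynomial $\hat g$ of degree less than $j$ interpolates $g\in C^j$ at distinct points $q_1,\dots,q_j$ of an interval, then $|g(p)-\hat g(p)|\le\sup|g^{(j)}|\prod_i|p-q_i|/j!$ on that interval.*

*b) (Markov and Chebyshev [13].) If a polynomial of degree at most $J$ is bounded by $1$ on $[-1,1]$, then its derivative is bounded by $J^2$ there. Its modulus at a real $u$ with $|u|\ge1$ is at most $(2|u|)^J$.*

*c) (Bernstein [14].) If $E$ is entire of exponential type at most $\tau$ and $|E|\le1$ on $\mathbb R$, then $|E(z)|\le e^{\tau|\operatorname{Im}z|}$ on $\mathbb C$ and $|E^{(j)}|\le\tau^j$ on $\mathbb R$.*

*d) (Denjoy–Carleman [15, Section 1.3].) Let $A$ be log-convex with $\sum_jA_j/A_{j+1}=\infty$. If $|g^{(j)}|\le NA_j$ on an interval for all $j\ge1$, and $g$ vanishes with all its derivatives at one point, then $g\equiv0$.*

*e) ([15, Theorem 1.3.5].) Let $a_0\ge a_1\ge\dots>0$ be summable. The sum of independent uniform variables on the intervals $[0,a_j]$ has a smooth density $\psi$, with support $[0,\sum_ja_j]$ and $|\psi^{(j)}|\le2^j/(a_0\cdots a_j)$.*

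## APPENDIX B: PROOFS FOR SECTION IV

### A. Proof of Lemma 5

We construct $f$ as a product. A polynomial $W$ vanishes at the points just above $y$, and an entire approximation $Q$ of a step function vanishes at the remaining points above $y$. Interpolating a step function at the real zeros of an entire function is an idea from the theory of Beurling–Selberg functions [16].

Set $\sigma=4\pi n$, $w=\lceil(\log_2n)^2\rceil$ and $J=52w$. In this proof, $c$ denotes absolute constants that may change from line to line.

**Step 1: Choosing an origin.** Let $V_0(p)=\prod_{i=1}^n\sin(4\pi(p-p_i))$. Since $|V_0|$ has period $1/4$, its maximum over $\mathbb R$ is attained at some $y_0\in[5/8,7/8]$. Define

$$V(z)=V_0(y_0+z/\sigma)/V_0(y_0).$$

This function has exponential type at most $1$, is bounded by $1$ on $\mathbb R$, and has $V(0)=1$. So $|V(z)|\le e^{|\operatorname{Im}z|}$, and $|V'|\le1$ on $\mathbb R$. Also $|V(iv)|\ge1$ for real $v$, because $|\sin(x+iv)|\ge|\sin x|$ for real $x$.

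Call the numbers $\sigma(p_i-y_0)$, counted with multiplicity, the *nodes*. They are zeros of $V$. By Jensen's formula on the circle of radius $er$, the number of nodes in $[-r,r]$ is at most $2er/\pi\le2r$.

**Step 2: The nearby nodes.** Let $\nu(i)\le i/2$ be the number of nodes in $[-i/4,0]$. Let $i_0$ be the least nonnegative integer with $i_0-\nu(i_0)\ge12w$, and put $a=i_0/4$. Then $3w\le a\le6w$.

For $1\le j\le i_0$, minimality gives $\nu(i_0)-\nu(i_0-j)<j$. So fewer than $j$ nodes lie in $[-a,-a+j/4)$. Write the nodes in $[-a,0]$ as $-a+s_1\le\dots\le-a+s_m$. Then $m\le12w$ and $s_j\ge j/4$.

Set $\ell=8w$ and write $s=u+a$. With $T_\ell$ the Chebyshev polynomial of degree $\ell$, define

$$W(u)=\prod_{j=1}^m\Big(1-\frac s{s_j}\Big)\cdot\Big(1-\frac s\ell\Big)^{4\ell}\cdot\frac{T_\ell\big(1+\frac{1-4s}{2\ell}\big)}{T_\ell\big(1+\frac1{2\ell}\big)}.$$

This polynomial has degree at most $J$, and $W(-a)=1$. All its zeros are real and have $s\ge1/4$. Hence $W$ is positive and decreasing for $s<1/4$.

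For $1/4\le s\le\ell$, the first factor has modulus at most $\prod_j\max\{1,4s/j\}\le e^{4s}$, and the second is at most $e^{-4s}$. The numerator of the third has modulus at most $1$, and its denominator is at least

$$\tfrac12(1+\ell^{-1/2})^\ell\ge\tfrac12\,2^{\sqrt\ell}\ge n^2/2.$$

Together with Markov's inequality, this gives

$$|W|+|W'|\le cwn^{-2}\quad\text{on }[1/4-a,\ 8w-a].\tag{5}$$

This interval contains $[-2w,2w]$. So by Lemma 9-b),

$$|W(u)|+|W'(u)|\le cwn^{-2}(|u|/w)^J\quad\text{for real }|u|\ge2w.\tag{6}$$

**Step 3: The remaining nodes.** Set

$$H(z)=V(z)\Big(\frac{\sin(z/w)}{z/w}\Big)^J,\qquad I(z)=\frac1{2\pi}\int_{-\infty}^\infty\frac{dv}{H(iv)(z-iv)}\quad(\operatorname{Re}z\ne0).$$

We have $|H(z)|\le e^{53|\operatorname{Im}z|}$. Since $\sinh x/x\ge1+x^2/6$, we also have $|H(iv)|\ge1+v^2/w^2$. Therefore

$$|I(z)|\le w/|\operatorname{Re}z|,\qquad|I'(z)|\le w/|\operatorname{Re}z|^2.$$

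Define $Q=HI$ on the right half-plane and $Q=1+HI$ on the left half-plane. The function $1/H$ is analytic near the imaginary axis. By Cauchy's formula, the continuation of $I$ across that axis from the right is $I+1/H$. So $Q$ extends to an entire function. It is real on $\mathbb R$ by symmetry, and it vanishes at every positive node.

Off the imaginary axis, $|Q(z)|\le1+we^{53|\operatorname{Im}z|}/|\operatorname{Re}z|$. For a point $z_0$ with $|\operatorname{Re}z_0|\le1$, set $\zeta=i\operatorname{Im}z_0$ and apply the maximum principle to $((z-\zeta)^2+4)Q(z)$ on $|z-\zeta|\le2$. The first factor has modulus $4|\operatorname{Re}z|$ on the boundary and at least $4$ at $z_0$. It follows that $|Q(z)|\le cwe^{53|\operatorname{Im}z|}$ everywhere. By Lemma 9-c),

$$|Q^{(j)}|\le cw\,53^j\quad\text{on }\mathbb R,\text{ for all }j\ge0.\tag{7}$$

For real $|u|\ge2w$, we have $|H(u)|\le(w/|u|)^J$ and $|H'(u)|\le(1+2J/w)(w/|u|)^J$. Hence, for such $u$,

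$$|Q(u)-\mathbf 1_{\{u<0\}}|\le(w/|u|)^J,\qquad|Q'(u)|\le c(w/|u|)^J.\tag{8}$$

In particular, $Q\ge1/2$ on $(-\infty,-2w]$.

**Step 4: The product.** Set

$$f(p)=(WQ)(\sigma(p-y_0)),\qquad y=y_0-a/\sigma.$$

For large $n$, we have $y\in[1/2,1]$. Property i) holds because $f(y)=Q(-a)$. Property ii) holds because $W$ vanishes at the nodes in $[-a,0]$ and $Q$ vanishes at the positive nodes.

By (5)–(8), $|WQ'|\le cw^2n^{-2}$ on $\mathbb R$, and $|W'Q|\le cw^2n^{-2}$ for $u\ge1/4-a$. For $u<1/4-a$, we have $W'Q\le0$. Thus $f'\le c\sigma w^2n^{-2}$. This bound tends to zero, which proves iii).

For $p\in[0,1]$, we have $|s|=\sigma|p-y|\le\sigma$. The polynomial $W$ is a product of at most $J$ linear factors, each of modulus at most $1+4\sigma$ and with slope of modulus at most $4$. So $W$ and all its derivatives are bounded there by $(1+4\sigma+4J)^J$. Leibniz's rule and (7) give

$$|f^{(j)}|\le cw(1+4\sigma+4J)^J(54\sigma)^j.$$

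Since $54\sigma\le680n$ and $J=O(\ln^2n)$, this proves iv). ∎

### B. Proof of Corollary 1

The exponential series and Stirling's formula give, for $\tau\ge2$,

$$e^{-\tau}\le\inf_{j\ge1}j!/\tau^j\le e^{-\tau+O(\ln\tau)}.\tag{9}$$

a) Taking $\tau=(\rho x/P)^{1/s}$ gives $\ln\Phi(x)=-s(\rho x/P)^{1/s}+O(\ln x)$. Now apply Theorem 2.

b) If $A_j\le K^jj!$, then $\Phi$ decays exponentially by (9), and Theorem 2 applies.

Conversely, suppose that $\mathcal B_A^{\rm Prim}$ decays exponentially. By Theorem 2 and the monotonicity of $\Phi$, there is $a>0$ such that $\Phi(x)\le e^{-ax}$ for all large $x$. Set $\xi_j=PA_{j+1}/A_j$, a nondecreasing sequence. If it is bounded, then $A_j\le K^j$ for some $K$. Otherwise $\xi_j\to\infty$. Log-convexity gives $\Phi(\xi_j)=A_j(P/\xi_j)^j$, so for large $j$,

$$A_j\le(\xi_j/P)^je^{-a\xi_j}\le j!/(aP)^j.\qquad∎$$

### C. Proof of Theorem 3

b) By (9), $\Phi(700b)\ge A_1\rho e^{-7b/11}$ for large $b$. Since $7/11<\ln2$, the claim follows from Theorem 2.

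a) The lower bound is (2). For the upper bound, the scheme waits until it can certify the slope of the slack near its root, and then sends the root while still learning it. A long wait implies a small slope, in which case fewer digits are needed. Rescale so that $P=1$, and set $\epsilon=2^{-b}$ and $L_2=NA_2$. The constants $K_1,K_2>0$ below depend only on the class.

**Step 1: Safe probing.** The first bit says whether $g(1)\ge\epsilon$. If not, the scheme stops, with error below $\epsilon$. Otherwise set $\tilde g=g-\epsilon$, and let $z^\circ$ be the smallest $p\in[0,1]$ with $\tilde g(p)\ge0$. Then $g(z^\circ)-g(p^\circ)\le\epsilon$.

The users keep a nonincreasing reference value $v(t)\ge z^\circ$, starting at $1$, and use the price

$$p(t)=\max\{v(t)-t\epsilon/(Lb),\,0\},\qquad t\le b.$$

These prices are feasible by the Lipschitz bound. The scheme stops at time $b$, or earlier with zero error if the price reaches $0$. We may therefore assume that all prices are distinct.

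**Step 2: What the supplier knows.** At time $t$, let $\hat g_t$ interpolate $\tilde g$ at all $t+1$ prices so far. By Lemma 9-a),

$$|\hat g_t-\tilde g|\le e_t:=NK4^{-t}\quad\text{on }[0,1].$$

Let $z_t$ be the smallest $p\in[0,1]$ with $\hat g_t(p)\ge e_t$, or $1$ if there is none. Then $z_t\ge z^\circ$, and either $z_t=0$ or $\tilde g(z_t)\le2e_t$. In both cases,

$$g(z_t)-g(z^\circ)\le2e_t.\tag{10}$$

Set $\lambda=g'(z^\circ)$. We have $g'\ge0$ and $|((g')^2)'|\le2L_2g'$. So by (10), for $p\in[z^\circ,z_t]$,

$$|g'(p)-\lambda|^2\le|g'(p)^2-\lambda^2|\le4L_2e_t.$$

Let $\lambda_t$ be the difference quotient of $\hat g_t$ over a subinterval of $[0,1]$ that has length $2^{-t}$ and contains $z_t$. It differs from $g'(z_t)$ by at most $2^{t+1}e_t+L_22^{-t}$. Hence

$$|\lambda_t-\lambda|\le K_12^{-t},\qquad|g'-\lambda|\le K_12^{-t}\ \text{ on }[z^\circ,z_t].\tag{11}$$

**Step 3: Waiting.** Let $t_0$ be the first $t\ge1$ at which $\lambda_t\ge3K_12^{-t}$ or $t=\lceil b/2\rceil$. The supplier sends $0$ at times $1,\dots,t_0-1$ and sends $1$ at time $t_0$, while $v$ stays at $1$. Either $t_0=1$ or the slope test failed at $t_0-1$. So $\lambda=O(2^{-t_0})$.

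If the slope test holds at $t_0$, set $\zeta=z^\circ$ and $\hat z_t=z_t$. In this case, (11) gives $g'\ge K_12^{-t_0}$ on $[z^\circ,z_t]$ for all $t\ge t_0$. If the test fails, then $t_0=\lceil b/2\rceil$, and we set $\zeta=\hat z_t=z_{t_0}$. In both cases the supplier knows $\hat z_t$ at each time $t\ge t_0$, and (10) and (11) give

$$0\le\hat z_t-\zeta\le K_24^{-(t-t_0)},\qquad g'(\zeta)=O(2^{-t_0}),\qquad g(\zeta)-g(z^\circ)=O(2^{-b}).$$

**Step 4: Sending the target.** Set $d_1=1$ and $d_{i+1}=d_i/2+K_24^{-i}$, so that $d_i=O(2^{-i})$. At time $t=t_0+i<b$, where $i\ge1$, one bit tells the users to lower $v$ by $d_i/2$ if $v(t)-d_i/2\ge\hat z_t$, and to keep it otherwise. By induction,

$$0\le v(t_0+i)-\zeta\le d_i.$$

In particular $v(t)\ge z^\circ$ throughout, and $d:=v(b)-\zeta=O(2^{t_0-b})$. Since $t_0\le b/2+1$,

$$g(p(b))-g(\zeta)\le g(v(b))-g(\zeta)\le g'(\zeta)d+L_2d^2/2=O(2^{-b}).$$

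Adding the three bounds on slack differences gives $g(p(b))-g(p^\circ)=O(2^{-b})$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 4

a) Use the scheme that gives (4). We may assume that its final price $p$ is positive. For large $b$ we then have $g(p)\le1$, and so $g(P)\le LP+1$.

The functions with $\delta\le g(P)\le LP+1$ and $|g^{(j)}|\le NA_j$ for all $j\ge1$ form a compact subset of $C^\infty[0,P]$. By Lemma 9-d), none of them has a zero of infinite order. By compactness, there are $d\ge1$ and $\kappa>0$ such that $\max_{0\le j\le d}|g^{(j)}(u)|\ge\kappa$ for every such $g$ and every $u\in[0,P]$.

Taylor's formula and equivalence of norms on polynomials now give $\kappa',r_0>0$ such that $\max|g|\ge\kappa'r^d$ on every subinterval of length $r\le r_0$. (Explicit estimates of this type are proved in [17].) Since $0\le g\le g(p)$ on $[p^\circ,p]$,

$$\kappa'\min\{p-p^\circ,r_0\}^d\le g(p).$$

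The bound in (4) tends to zero, so the claim follows with $a=1/d$.

b) Take $F$ and $u_0$ from Lemma 8-b), and set $\delta=NF(u_0)$. Given $b$, set $h=P/(4(b+1))$ and choose $0<\epsilon<\min\{F(h)/P,\,A_1/3\}$. Let $R$ have

$$x_i(p)=\epsilon(P-p)+F(P-p),\qquad C=N\big(\epsilon P+F(u_0)\big).$$

Then $R\in\mathcal R_A$ and $g(P)\ge\delta$. On $[0,3P/4]$ the slack is $N\epsilon p$, so the only optimal price is $0$.

We show by induction that every PF scheme has $p(t)\ge3P/4-(t+1)h$ for $t\le b$. Set $\alpha=3P/4-th$, and obtain $R'$ by adding $F(\alpha-p)$ to every demand. This problem lies in $\mathcal R_A$ and has the same initial margin. Its slack agrees with that of $R$ on $[\alpha,P]$, which contains all earlier prices. At $\alpha-h$, its slack is at most $N(\epsilon P-F(h))<0$. Lemma 2 gives $p(t)>\alpha-h$. Hence $p_b\ge P/2$. ∎
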